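\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\la}{\lambda}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\vm}{{\mathbf m}}
\newcommand{\PP}{{\mathsf P}}
\newcommand{\EE}{{\mathsf E}}
\newcommand{\cT}{{\mathcal T}}

\begin{document}

\title{Bounds on the rate of convergence for inhomogeneous queues with state-independent bounded batches, without stability or monotonicity assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
A theorem of Zeifman et al.\ gives weak ergodicity of an inhomogeneous Markovian queue when its reduced intensity matrix is essentially non-negative and an associated exponent $\alpha(t)$ has infinite integral. We extend it in two ways. For chains on $\{0,1,\dots\}$ with locally integrable maximal intensity, we obtain a total variation bound that can tend to zero even if $\alpha\le0$. For queues with state-independent batch arrivals and service of size at most $S$, we remove both assumptions. The distance between the distributions started from $i$ and $j$ is at most $C_S|i-j|/(1+\sqrt\tau)$, where $\tau$ is the integrated intensity of single arrivals and services, whatever the other intensities are. The order in $\tau$ is optimal. A necessary and sufficient condition for weak ergodicity is given for the standard inhomogeneous $M/M/S$ models.

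\section{Introduction}

This paper concerns continuous-time Markov chains on $\mathcal X=\{0,1,2,\dots\}$ that count the customers in a queue with time-dependent intensities. We ask when such a chain forgets its initial state, and how fast. Zeifman, Korotysheva, Satin, Razumchik, Korolev and Kiseleva \cite{Z16} treated four classes of systems:
\begin{enumerate}[I.]
\item state-dependent single arrivals and single services;
\item state-independent batch arrivals, state-dependent single services;
\item state-dependent single arrivals, state-independent batch service;
\item state-independent batch arrivals and batch service.
\end{enumerate}

Their main theorem rests on the logarithmic norm method (see \cite{GZ}). A sequence of weights $\{d_i\}$ determines a norm $\|\cdot\|_{1D}$, a reduced intensity matrix and an exponent $\alpha(t)$. Suppose that this matrix is non-negative off the diagonal (\emph{monotonicity}) and that $\int_0^\infty\alpha(t)\,dt=+\infty$. Then the chain is weakly ergodic and
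\begin{equation}\label{old}
\|\vp^*(t)-\vp^{**}(t)\|\le4e^{-\int_s^t\alpha(u)\,du}\,\|\vp^*(s)-\vp^{**}(s)\|_{1D}.
\end{equation}
Both assumptions are restrictive. Monotonicity forces the intensity of serving $k$ customers to be non-increasing in $k$. The second assumption acts as a stability condition: with constant intensities it excludes the critical and the overloaded $M/M/S$ queue.

Later papers find the best weights for finite homogeneous monotone chains \cite{Z19}, and treat finite non-monotone chains by Lyapunov functions and differential inequalities \cite{Z20}. The last method is carried over to countable chains with bounded batches in \cite{Z21}, where exponential decay is assumed for all sign patterns of the solution. In a separate line of work, M\"unch \cite{M} and M\"unch and Salez \cite{MS} prove total variation bounds of order $t^{-1/2}$ for homogeneous chains that do not expand the Wasserstein distance; see also \cite{BD}.

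We improve the ergodicity statement of \cite{Z16} and the bound \eqref{old}. Theorem~1 replaces $e^{\int_s^t\alpha}$ by
\begin{equation}\label{Phi}
\Phi(s,t)=e^{\int_s^t\alpha}+\Big(\int_s^t\sigma(u)\,e^{2\int_s^u\alpha}\,du\Big)^{1/2},
\end{equation}
where $\sigma$ measures the intensity of unit jumps. Weak ergodicity follows as soon as $\Phi(0,\cdot)$ is unbounded. For $\alpha\le0$ no weaker condition on $\alpha$ and $\sigma$ suffices. The proof adapts the scheme of \cite{BD,M,MS}, an optimal coupling combined with a supermartingale estimate, to weights and to a time-dependent exponent of either sign. The integral in \eqref{Phi} is the analogue of the one in the reverse Poincar\'e inequality for diffusions \cite{BGL}.

Theorem~2 is the principal result. It applies to every system of class IV with batches of size at most $S$ and locally integrable intensities. It gives a bound of order
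\[
\Big(\int_s^t(\la_1(u)+\mu_1(u))\,du\Big)^{-1/2},
\]
where $\la_1$ and $\mu_1$ are the intensities of single arrivals and services. The constant depends on $S$ alone, so the other intensities may be non-monotone and arbitrarily larger than $\la_1+\mu_1$. These systems can expand the Wasserstein distance arbitrarily fast, and a different argument is needed. Its core is a lower bound on the probability of the empty queue that is uniform over the intensities (Lemma~3).

Section~2 fixes the notation, and Section~3 proves the two theorems. Section~4 specializes them to the four classes. Section~5 contains examples showing sharpness, and Section~6 lists open questions.

\section{System description and definitions}

Let $X(t)$ have measurable intensities $q_{ij}(t)$, with $q_{ii}=-\sum_{j\ne i}q_{ij}$. We assume throughout that $L(t)=\sup_i|q_{ii}(t)|$ is locally integrable. Write $Q=(q_{ij})$, $p_{ij}(s,t)$ for the transition probabilities, and $\|\cdot\|$ for the $l_1$-norm. The distribution of $X(t)$ solves $\frac{d}{dt}\vp=Q^T(t)\vp$. For two solutions $\vp^*,\vp^{**}$ the distance $\|\vp^*(t)-\vp^{**}(t)\|$ is non-increasing. The chain is \emph{weakly ergodic} if this distance tends to zero for all initial distributions.

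The Cauchy operator of the equation is invertible in $l_1$ (see \cite{DK}) and preserves the sum of coordinates. Hence weak ergodicity does not depend on the choice of the initial instant.

Fix weights $d_i\ge1$, $i\ge1$, not necessarily increasing, and put
\[
\|\mathbf y\|_{1D}=\sum_{j\ge1}d_j\Big|\sum_{k\ge j}y_k\Big|,\qquad
\rho(x,y)=\rho(y,x)=\sum_{x<j\le y}d_j\quad(x\le y).
\]
If all $d_i=1$ we write $\|\cdot\|_{1T}$. For finite measures $\pi,\pi'$ of equal mass, $\|\pi-\pi'\|_{1D}$ is the least integral of $\rho$ over the couplings of $\pi$ and $\pi'$, and the quantile coupling attains it \cite{V}. Couplings attaining it are called optimal.

For $i,j\ge1$ let
\[
c_{ji}(t)=\sum_{k\ge j}\big(q_{ik}(t)-q_{i-1,k}(t)\big),\qquad
\alpha_i(t)=-c_{ii}(t)-\sum_{j\ne i}\frac{d_j}{d_i}|c_{ji}(t)|.
\]
The numbers $d_jc_{ji}/d_i$ form the reduced matrix $DB(t)D^{-1}$ of \cite{Z16}, and $-\inf_i\alpha_i$ is its logarithmic norm. Monotonicity means that $c_{ji}\ge0$ for $j\ne i$. Let $\alpha$ and $\sigma$ be any locally integrable functions such that
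\begin{equation}\label{as}
\alpha(t)\le\inf_i\alpha_i(t),\qquad
0\le\sigma(t)\le\inf_{0\le x<y}\big(d_{x+1}^2q_{x,x+1}(t)+d_y^2q_{y,y-1}(t)\big).
\end{equation}

A \emph{batch system of size $S$} is a chain whose only transitions are
\[
q_{i,i+k}(t)=\la_k(t),\qquad q_{i,i-k}(t)=\mu_k(t)\ \ (i\ge k),\qquad 1\le k\le S,
\]
with arbitrary non-negative locally integrable $\la_k,\mu_k$. This is class IV with bounded batches.

\section{Main results}

\subsection{General chains}

Both theorems use the following variant of the hitting time estimate in \cite[Lemma 5]{MS}.

\begin{lemma}
Let $b>0$, $v_1,\dots,v_N\ge0$ and $\ell=b+(\sum v_n)^{1/2}$. Let $R_0,\dots,R_N$ be a non-negative supermartingale such that $R_N\notin(0,b)$ and
\[
\EE\big[(R_{n-1}-R_n)_+^2\mid\mathcal F_{n-1}\big]\ge v_n\quad\text{on }\{0<R_{n-1}<\ell\}.
\]
Then $\PP(R_N>0)\le2\,\EE R_0/\ell$.
\end{lemma}

\begin{proof}
Put $\psi(r)=\ell^2-(\ell-r)_+^2$. For $0\le r<\ell$ and $r'\ge0$,
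\[
\psi(r')\le\psi(r)+2(\ell-r)(r'-r)-(r-r')_+^2 .
\]
Let $T$ be the first $n$ with $R_n\notin(0,\ell)$, or $T=N$ if there is none. Then
\[
\EE\Big[\psi(R_T)+\sum_{n\le T}v_n\Big]\le\EE\psi(R_0)\le2\ell\,\EE R_0 .
\]
A non-negative supermartingale cannot leave zero. So on $\{R_N>0\}$ either $R_T\ge\ell$, or $T=N$ and $R_T\ge b$. Since $\psi(b)=\ell^2-\sum v_n$, the expression in brackets is at least $\ell^2$ in both cases.
\end{proof}

Fix $s<t$ and $0<h\le1/4$. Divide $[s,t]$ into intervals $\Delta_n=[t_{n-1},t_n]$, $1\le n\le N$, with $\int_{\Delta_n}(L+|\alpha|)\le h$. The matrix $P_n=I+\int_{\Delta_n}Q$ is stochastic, and it differs in norm from the transition matrix over $\Delta_n$ by $O((\int_{\Delta_n}L)^2)$. Hence $P_1\cdots P_N$ tends to the transition matrix over $[s,t]$ as $h\to0$.

Put $a_n=\int_{\Delta_n}\alpha$. Since $c_{ii}\ge-2L$,
\[
\|P_n(i,\cdot)-P_n(i-1,\cdot)\|_{1D}=\sum_jd_j\Big|\delta_{ij}+\int_{\Delta_n}c_{ji}\Big|\le(1-a_n)d_i .
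\]
By the triangle inequality,
\begin{equation}\label{contr}
\|P_n(y,\cdot)-P_n(x,\cdot)\|_{1D}\le(1-a_n)\rho(x,y).
\end{equation}

For $x<y$ put $r=P_n(x,x+1)$ and $r'=P_n(y,y-1)$. Couple the two rows by giving mass $r$ to $(x+1,y)$, giving mass $r'$ to $(x,y-1)$, and coupling the remainders optimally. The remainders are non-negative because the diagonal entries are at least $3/4$. This coupling is optimal. Indeed, for $x<j\le y$ the $j$-th tail of $P_n(y,\cdot)-P_n(x,\cdot)$ is at least $1-2h\ge r+r'$. Removing the two masses therefore changes the sign of no tail, and lowers the norm by exactly their cost.

Start a pair $(X_0,Y_0)$ from an optimal coupling of $\vp^*(s)$ and $\vp^{**}(s)$, whose cost we may assume finite. Move it by these couplings, keeping equal coordinates equal. With $\Pi_n=\prod_{k\le n}(1-a_k)^{-1}$, the sequence $R_n=\Pi_n\rho(X_n,Y_n)$ is a supermartingale by \eqref{contr}. Uniformly in $n$ we have $\Pi_n=(1+O(h))\exp\int_s^{t_n}\alpha$.

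The two distinguished moves lower $R$ by $\Pi_n(d-a_n\rho(x,y))$, with $d=d_{x+1}$ and $d=d_y$ respectively. On $\{0<R_{n-1}<2\Phi(s,t)\}$ we have $a_n\rho=O(h)$, while $d\ge1$. Hence on this event
\[
\EE\big[(R_{n-1}-R_n)_+^2\mid\mathcal F_{n-1}\big]\ge v_n:=(1-O(h))\,\Pi_n^2\int_{\Delta_n}\sigma ,
\]
with a non-random $O(h)$ that is uniform in $n$. Take $b=\Pi_N$. Then $\ell\to\Phi(s,t)$ as $h\to0$, so Lemma~1 applies for small $h$. The $l_1$-distance between the laws of $X_N$ and $Y_N$ is at most $2\PP(R_N>0)$. Letting $h\to0$ gives the bound below. Weak ergodicity follows from it because the distance is non-increasing and finitely supported distributions are dense.

\begin{theorem}
Let $d_i\ge1$, let $\alpha,\sigma$ satisfy \eqref{as}, and define $\Phi$ by \eqref{Phi}. Then for all $0\le s\le t$ and all initial distributions
\begin{equation}\label{new1}
\|\vp^*(t)-\vp^{**}(t)\|\le\frac{4}{\Phi(s,t)}\,\|\vp^*(s)-\vp^{**}(s)\|_{1D}.
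\end{equation}
The chain is weakly ergodic if
\[
\sup_{t\ge0}\int_0^t\alpha(u)\,du=+\infty\qquad\text{or}\qquad\int_0^\infty\sigma(t)\,e^{2\int_0^t\alpha(u)\,du}\,dt=+\infty .
\]
\end{theorem}

For $\sigma=0$ this is the usual logarithmic norm bound \eqref{old}, which is also known with the constant $2$ (cf.\ \cite{Z21}). The gain is the second term of $\Phi$.

\subsection{Batch systems with arbitrary intensities}

Theorem~1 with unit weights does not cover all batch systems. If service occurs only in groups of one size $k\ge3$, then $\alpha_k=-(k-2)\mu_k$, and $\Phi$ may stay bounded. We therefore work with the paths.

Let $\omega$ be a Poisson process of points with \emph{types} $e\in\{\pm1,\dots,\pm S\}$, where type $k>0$ has intensity $\la_k$ and type $-k$ has intensity $\mu_k$. The \emph{mass} of a type on an interval is the integral of its intensity there. The queue $X^{s,x}$ starts from $x$ at time $s$. At a point of type $e$ it jumps by $e$, unless this would make it negative, in which case the jump is \emph{blocked}. The Lindley process \cite{L} $W^{s,x}$ has the same start and moves from $z$ to $(z+e)_+$ at such a point. We write $X[\omega']$ and $W[\omega']$ for the paths driven by another set of points $\omega'$. Induction over the points gives four facts.

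\begin{enumerate}[(a)]
\item $W^{s,x}\le X^{s,x}\le W^{s,x}+S$. (After a blocked jump, $W=0$ and $X<S$.)
\item $W^{s,x}$ is non-decreasing and $1$-Lipschitz in $x$. An extra point of type $e$ moves its later values in the direction of $e$, by at most $S$.
\item If $X^{s,x}\ge j\ge0$ on $[s,t]$, then $X^{s,x-j}=X^{s,x}-j$ on $[s,t]$. (The two paths have the same blocked jumps.)
\item $|X^{s,x}-X^{s,y}|\le\max(|x-y|,S)$. (If only one path is blocked, it is the lower one, and it lies below $S$.)
\end{enumerate}

We show that two nearby paths can be made to meet with probability bounded below. If the queue is long often enough, a few points are changed so as to steer the paths to a common state. Otherwise both paths are brought to zero.

\medskip\noindent\textbf{Steering a long queue.}
Let $K\ge1$. Call an interval \emph{$K$-reducible} if, for some integer $G\ge2$, every type not divisible by $G$ has mass at most $K+S$ on it.

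On an interval $[v,w]$ that is not $K$-reducible, go backwards from $w_0=w$. Let $w_1$ be the largest time such that on $I_1=[w_1,w_0]$ some negative type has mass $1$ or some positive type has mass $K$. Call this type $e_1$ and put $G_1=|e_1|$. While $G_i>1$, let $w_{i+1}$ be the largest time such that some type $e_{i+1}$ not divisible by $G_i$ has mass $1$ on $I_{i+1}=[w_{i+1},w_i]$, and put $G_{i+1}=\gcd(G_i,e_{i+1})$.

The $G_i$ strictly decrease, so $G_n=1$ for some $n\le S$. All steps fit into $[v,w]$. For the first step, take $G=S+1$ in the definition. For the others, note that a type not divisible by $G_i$ has mass at most $K+i-1$ on $[w_i,w]$.

Call \emph{light} all points in $I_1$ and, for $i\ge2$, the points in $I_i$ whose type is not divisible by $G_{i-1}$. Their mean number is at most $\kappa=2S(K+S)$. Let $\omega^0$ be $\omega$ without its light points. Take times $\tau_{i1},\tau_{i2},\dots\in I_i$, independent of each other and of $\omega$, with density proportional to the intensity of $e_i$. For $\vm=(m_1,\dots,m_n)$, form $\omega^{\vm}$ by adding to $\omega^0$ points of type $e_i$ at $\tau_{il}$, $l\le m_i$. Its law is that of $\omega$ conditioned on the numbers of light points of each type in each $I_i$. The mass of $e_i$ on $I_i$ is at least $1$, so
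\begin{equation}\label{dom}
\PP(\omega\in\cdot)\ge e^{-\kappa}\prod_i(m_i!)^{-1}\;\PP(\omega^{\vm}\in\cdot).
\end{equation}
Put $C=S^3+3S$ and $M_*(\eta)=C+4S^3\eta^{-S^2}$.

\begin{lemma}
Let $0<\eta<1$, $\theta=\eta^{S^2}$, $M\ge M_*(\eta)$ and $W=W^{s,x}$. Suppose that $v\ge s$, that $[v,w]$ is not $K$-reducible, and that $\PP(W_u>M)\ge\eta$ for all $u\in[v,w]$. Put $V=W_{w_1}[\omega^0]$. There is an event $H$ with $\PP(H)\ge\theta/2$ on which $V\ge C$ and the following holds. For all integers $x'\in[x,x+2S]$ and $y\ge0$ with $(y-V)\operatorname{sgn}e_1\ge C$, some $\vm$ with entries at most $|y-V|+C$ satisfies $X^{s,x'}_w[\omega^{\vm}]=y$.
\end{lemma}

\begin{proof}
Consider the times $w_1$ and $\tau_{il}$ with $2\le i\le n$, $l\le S$. There are at most $S^2$ of them. Each event $\{W_u>M\}$ is increasing in the positive points and decreasing in the negative ones. By the Harris inequality \cite[Theorem 20.4]{LP}, events of this kind are positively correlated. Conditioning on the $\tau_{il}$, we find that $W>M$ at all these times with probability at least $\theta$.

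The number of light points before $w_1$ has mean at most $2S^2$, so it exceeds $4S^2/\theta$ with probability at most $\theta/2$. By (b), there is an event $H$ of probability at least $\theta/2$ on which $W[\omega^0]\ge C$ at all the chosen times.

Work on $H$, take $m_2,\dots,m_n\le S$, and write $X=X^{s,x'}[\omega^{\vm}]$. By (a) and (b),
\[
W[\omega^0]-S^3\le X\le W[\omega^0]+C\quad\text{on }[s,w_1].
\]
So no added point before $w_1$ is blocked, and $|X_{w_1}-V|\le C$.

For $i\ge2$, all types of $\omega^0$ in $I_i$ are divisible by $G_{i-1}$. Therefore
\[
X_{w_{i-1}}\equiv X_{w_i}+m_ie_i\pmod{G_{i-1}} .
\]
If $X_{w_i}\equiv y\pmod{G_i}$, then some $m_i<G_{i-1}$ gives $X_{w_{i-1}}\equiv y\pmod{G_{i-1}}$. Starting from $G_n=1$, choose $m_n,\dots,m_2$ in this order. Then $y-X_{w_1}=m_1e_1$ for an integer $m_1$ with $0\le m_1\le|y-V|+C$. These $m_1$ jumps in $I_1$ are not blocked, because $y\ge0$.
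\end{proof}

\noindent\textbf{Emptying a short queue.}
A short queue need not ever be empty, since it may stay in a non-zero residue class. The next lemma excludes every such obstruction for a queue that starts empty.

\begin{lemma}
For each $S\ge0$ there is $\varepsilon_S\in(0,1/4]$, and for each $M$ there is $c(S,M)>0$, such that in every batch system of size $S$ and for all $s\le t$
\[
\PP(W^{s,0}_t>M)\le\varepsilon_S\quad\Longrightarrow\quad p_{00}(s,t)\ge c(S,M).
\]
\end{lemma}

\begin{proof}
We use induction on $S$. For $S=0$ there are no jumps, and we take $\varepsilon_0=1/4$. For $S\ge1$ put
\[
\eta=\min(\varepsilon_{S-1}/2,\;5^{-S}/4),\qquad\theta=\eta^{S^2},\qquad\varepsilon_S=\theta/8 .
\]
We may assume $M\ge M_*(\eta)$. All constants below depend only on $S$ and $M$. Write $X=X^{s,0}$ and $W=W^{s,0}$. We repeatedly use $p_{00}(u,u'')\ge p_{00}(u,u')p_{00}(u',u'')$.

The set $\cT=\{u\in[s,t]:\PP(W_u>M)\le\eta\}$ is closed and contains $s$ and $t$. A \emph{gap} is the closure of a component of $[s,t]\setminus\cT$. On a gap, $\PP(W_u>M)\ge\eta$.

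Fix $K$ so large that the backward construction on a subinterval of $[s,t]$ ending at $w\in\cT$ always has $e_1<0$. To see that this is possible, suppose $e_1>0$. Then $I_1$ contains a Poisson number of positive points with mean at least $K$, and on average at most $S$ negative points. As $W_w$ is at least the sum of their types, $\PP(W_w>M)\ge1/2$ for large $K$, so $w\notin\cT$.

\emph{Step 1. There is $c_0\in(0,1)$ such that $p_{00}(u,u')\ge c_0$ whenever $[u,u']\subset[s,t]$ is $K$-reducible and $u'\in\cT$.}

Remove from $[u,u']$ the points whose types are not divisible by the corresponding $G$. Their mean number is at most $\kappa$. Before the removal, $W^{u,0}_{u'}\le W_{u'}$. After it, by (b), $W^{u,0}_{u'}\le M+S\kappa/\eta$ except with probability $2\eta\le\varepsilon_{S-1}$. Dividing the remaining types by $G$ gives a batch system of size $S-1$, to which the induction hypothesis applies. Independently of the remaining points, nothing was removed with probability at least $e^{-\kappa}$. This proves Step 1.

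\emph{Step 2. Checkpoints.}
Only finitely many gaps are not $K$-reducible, since each has total mass above $1$. Let $w$ be the right end of the last one, or $w=s$ if there is none. Cover $[w,t]$ by finitely many closed subintervals of total mass at most $1$, and take the first and last points of $\cT$ in each that meets $\cT$. This gives \emph{checkpoints} $w=u_0<\dots<u_N=t$. Two consecutive checkpoints either lie in one subinterval or bound a gap. By Step 1,
\begin{equation}\label{cell}
p_{00}(u,u_i)\ge c_0\qquad(u_{i-1}\le u\le u_i).
\end{equation}
We call $[u_{i-1},u_i)$ a \emph{cell}.

\emph{Step 3. For $j=S,\dots,0$ there is $b_j\in(0,1)$ such that, for checkpoints $v\le v'$,}
\begin{equation}\label{level}
\PP(X\ge j\text{ on }[v,v'])\ge5^{-j}\quad\Longrightarrow\quad p_{00}(v,v')\ge b_j .
\end{equation}

Let $j=S$. If $X\ge S$ on $[v,v']$, no jump is blocked there, so $X_{v'}-X_v$ is the sum $\xi$ of the types in $(v,v']$. By (a), $X_v$ and $X_{v'}$ are both at most $M+S$ except with probability $2\eta$. Hence $\PP(|\xi|\le M+S)\ge5^{-S}/2$. If some type has mass $m$ on $[v,v']$, every atom of $\xi$ is at most the largest atom of the Poisson law with mean $m$, which tends to zero as $m\to\infty$. So all masses are bounded by a constant. The probability of having no points at all then provides $b_S$.

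Now let $j<S$ and assume \eqref{level} for $j+1$. Put $\delta=5^{-j-1}$ and $A=\{X\ge j\text{ on }[v,v']\}$, and suppose $v<v'$ and $\PP(A)\ge5\delta$. Set $v_0=v$. Let $v_r$ be the first checkpoint in $(v_{r-1},v']$ with
\[
\PP(X>j\text{ on }[v_{r-1},v_r])<\delta,
\]
or $v_r=v'$ if there is none. Stop when $v_R=v'$, and write $J_r=[v_{r-1},v_r]$. These segments have two properties.

First, $p_{00}(u,u')\ge b:=c_0^2b_{j+1}$ if $u\le u'$ lie in one $J_r$ and $u'$ is a checkpoint. Indeed, \eqref{cell} applies to the first and last cells meeting $[u,u')$. By the minimality of $v_r$, \eqref{level} for $j+1$ applies to the part between them. Second,
\begin{equation}\label{miss}
\PP(A,\ X\text{ does not visit }j\text{ in }J_r)<\delta\qquad(r<R).
\end{equation}

Choose an integer $k$ with $(1-c_0)^{k/2}\le\delta$. If $R\le k+1$, then $p_{00}(v,v')\ge b^{k+1}$. So let $R\ge k+2$. Let $F$ be the event that $A$ holds and $X\ne j$ at all checkpoints in $[v,v_k]$. We claim that $\PP(F)\le3\delta$.

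In each cell $[u_{i-1},u_i)$ after $v$ in which $X$ visits $j$, make a trial at the first such visit $\zeta$. Call it a success if $X^{\zeta,0}_{u_i}=0$. By \eqref{cell}, each trial succeeds with conditional probability at least $c_0$, and it is decided by the time the next one begins. On $F$ every trial before $v_k$ fails, because (c) gives $X^{\zeta,0}_{u_i}=X_{u_i}-j$.

By \eqref{miss} and Markov's inequality, the probability that $A$ holds and $X$ misses $j$ in at least half of $J_1,\dots,J_k$ is at most $2\delta$. On the rest of $F$ there are more than $k/2$ trials before $v_k$, since visits in different segments avoid the checkpoints and so lie in different cells. Thus $\PP(F)\le2\delta+(1-c_0)^{k/2}\le3\delta$.

It follows that, with probability at least $5\delta-3\delta-\delta=\delta$, the event $A$ holds, $X=j$ at some checkpoint in $[v,v_k]$, and $X$ visits $j$ in $J_{R-1}$. Condition on the first such checkpoint and use (c). The later points are independent of the past, so for some fixed checkpoint $u\in[v,v_k]$
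\[
\PP(X^{u,0}\text{ visits }0\text{ in }J_{R-1})\ge\delta .
\]
The strong Markov property gives $p_{00}(v,v')\ge b^k\cdot\delta\cdot b^2$. This proves \eqref{level} with $b_j=\delta b^{k+2}$.

The hypothesis of \eqref{level} always holds for $j=0$. With \eqref{cell} we obtain
\begin{equation}\label{after}
p_{00}(u,t)\ge c_0b_0\qquad(w\le u\le t).
\end{equation}

\emph{Step 4. The last gap.}
If $w=s$ we are done. Otherwise, by \eqref{after}, it suffices to bound below the probability that $X$ visits $0$ in $[w,t]$. Apply Lemma~2 to the gap ending at $w$, recalling that $e_1<0$. On $H$ put
\[
r=\min_{[w,t]}X^{w,V-C},\qquad y=V-C-r\ge0 .
\]
By (c), $X^{w,y}$ visits $0$ in $[w,t]$. Let $Z$ be the number of light points. As $\omega^0$ has no points in $I_1$, (a) and (b) give
\[
r\le W_t^{w,V}+S=W_t[\omega^0]+S\le W_t+S(Z+1).
\]
Now $\PP(W_t>M)\le\theta/8$ and $\PP(Z>8\kappa/\theta)\le\theta/8$. So with probability at least $\theta/4$, the event $H$ holds and $r\le r_0:=M+S(1+8\kappa/\theta)$. In that case $X[\omega^{\vm}]$ visits $0$ in $[w,t]$ for some $\vm$ with entries at most $2C+r_0$. A union bound over these $\vm$, together with \eqref{dom}, completes the proof.
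\end{proof}

\noindent\textbf{Merging two paths.}
The unit jumps enter only at this point.

\begin{lemma}
There are $T_S,\gamma_S>0$, depending only on $S$, such that if $\int_s^t(\la_1+\mu_1)\ge T_S$ and $x\le x'\le x+2S$, then
\[
\sum_z\min\big(p_{xz}(s,t),p_{x'z}(s,t)\big)\ge\gamma_S .
\]
\end{lemma}

\begin{proof}
Take $\eta=\varepsilon_S$, $K=1$, $M=\lceil M_*(\eta)\rceil$, $N=M+3S+1\ge8$ and $T_S=4N+2(S+2)$. Choose $s'$ with $\int_s^{s'}(\la_1+\mu_1)=4N$, and write $W=W^{s,x}$. One of the types $\pm1$ has mass at least $S+2$ on $[s',t]$, so this interval is not $1$-reducible.

Suppose first that $\PP(W_u>M)\ge\eta$ on all of $[s',t]$. Apply Lemma~2 to both starting states, with $y=V+C\operatorname{sgn}e_1$. For some fixed $\vm,\vm'$ with entries at most $2C$,
\[
\PP\big(X_t^{s,x}[\omega^{\vm}]=X_t^{s,x'}[\omega^{\vm'}]\big)\ge\tfrac12\eta^{S^2}(2C+1)^{-2S}.
\]
The laws of these two variables have at least this much common mass, and \eqref{dom} gives the assertion.

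Otherwise $\PP(W_{t'}>M)<\varepsilon_S$ for some $t'\in[s',t]$. By (b) and Lemma~3, $p_{00}(u,t')\ge c(S,M)$ for all $u\in[s,t']$. The common mass of two solutions cannot decrease. It therefore suffices to bound below the probability that $X^{s,z}$ visits $0$ in $[s,t']$, for $z=x$ and $z=x'$.

Choose $e=\pm1$ and a subinterval of $[s,s']$ on which $e$ has mass $2N$. Represent the points of type $e$ there as $\tau_1,\dots,\tau_Z$, where $Z$ is Poisson with mean $2N$ and $(\tau_l)$ is an independent i.i.d.\ sequence. Let $X^{(l)}$ be the path from $(s,z)$ that uses $\tau_1,\dots,\tau_l$ instead. If $l-e\ge0$ and $X^{(l)}$ avoids $0$ on $[s,t']$, then (c) gives
\[
X^{(l-e)}_{t'}=X^{(l)}_{t'}-1 .
\]
By (a), (b) and Chebyshev's inequality, with probability at least $1/2$ we have $X^{(Z)}_{t'}\le M+3S<N$ and $N\le Z\le3N$. A path cannot be negative, so in that case one of $X^{(Z)},X^{(Z-e)},\dots,X^{(Z-(N-1)e)}$ visits $0$. Hence $\sum_{l\le4N}\PP(X^{(l)}\text{ visits }0\text{ in }[s,t'])\ge1/2$. So $X^{s,z}=X^{(Z)}$ visits $0$ in $[s,t']$ with probability at least $\frac12\min_{l\le4N}\PP(Z=l)$.
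\end{proof}

It remains to iterate. Put $\tau=\int_s^t(\la_1+\mu_1)$ and $\gamma=\gamma_S$. Starting at $s$, mark off $n=\lfloor\tau/T_S\rfloor$ consecutive blocks, on each of which this integral equals $T_S$. Define $\varrho(x,y)=|x-y|+2S/\gamma$ for $x\ne y$, and $\varrho(x,x)=0$. Given states $x<y$ at the start of a block, couple the states $X',Y'$ at its end as follows.

If $y-x\le2S$, match the common part of the two laws and couple the remainders optimally for unit weights. The remainders have the same difference as the laws. So Lemma~4 and (d) give
\[
\PP(X'=Y')\ge\gamma,\qquad\EE|X'-Y'|\le\max(y-x,S).
\]
Thus $\EE\varrho(X',Y')\le2S+(1-\gamma)2S/\gamma\le\varrho(x,y)$.

If $y-x>2S$, introduce a third copy $Z'$ started from $x+S$. Couple $X'$ with $Z'$ as above, couple $Z'$ with $Y'$ by common points, and glue the two couplings along $Z'$. Then $\EE|X'-Z'|\le S$, and $|Z'-Y'|\le y-x-S$ by (d). Again $\EE\varrho(X',Y')\le\varrho(x,y)$.

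In both cases $\varrho$ drops by at least $1$ with probability at least $\gamma$. Keep equal states equal, start from an optimal coupling, and apply Lemma~1 with $b=1$ and all $v_k=\gamma$. This gives
\[
\|\vp^*(t)-\vp^{**}(t)\|\le\frac{4(1+2S/\gamma)}{1+\sqrt{\gamma n}}\,\|\vp^*(s)-\vp^{**}(s)\|_{1T},
\]
which proves the following theorem. Its last assertion again uses the density of finitely supported distributions.

\begin{theorem}
For each $S\ge1$ there is a constant $C_S$ such that, for every batch system of size $S$, all $0\le s\le t$ and all initial distributions,
\begin{equation}\label{new2}
\|\vp^*(t)-\vp^{**}(t)\|\le\frac{C_S\,\|\vp^*(s)-\vp^{**}(s)\|_{1T}}{1+\big(\int_s^t(\la_1(u)+\mu_1(u))\,du\big)^{1/2}} .
\end{equation}
In particular, if $\int_0^\infty(\la_1(t)+\mu_1(t))\,dt=+\infty$, the system is weakly ergodic for every choice of $\la_k,\mu_k$, $2\le k\le S$.
\end{theorem}

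\section{Convergence bounds}

In this section all $d_i=1$. Whenever all $\alpha_i\ge0$, Theorem~1 gives
\begin{equation}\label{flat}
\|\vp^*(t)-\vp^{**}(t)\|\le\frac{4\,\|\vp^*(s)-\vp^{**}(s)\|_{1T}}{1+\big(\int_s^t\sigma(u)\,du\big)^{1/2}} .
\end{equation}

\subsection{State-dependent arrival and service intensities}

Let $\la_i,\mu_i$ be the intensities in state $i$, with $\mu_0=0$. Then $\alpha_i=(\la_{i-1}-\mu_{i-1})-(\la_i-\mu_i)$. If $\la_i-\mu_i$ is non-increasing in $i$, then \eqref{flat} holds with $\sigma=\inf_{i<j}(\la_i+\mu_j)$. The ordinary $M/M/S$ queue has $\la_i=\la$ and $\mu_i=\min(i,S)\mu$, so $\sigma=\la+\mu$ at any load.

\subsection{Batch arrivals and state-dependent service intensity}

Let $\la_k$ refer to batches of size $k$ and $\mu_i$ to state $i$. Then $\alpha_i=\mu_i-\mu_{i-1}$. If $\mu_i$ is non-decreasing in $i$, then \eqref{flat} holds with $\sigma=\la_1+\mu_1$. The batches may be unbounded.

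\subsection{Batch service and state-dependent arrival intensity}

Let $\la_i$ refer to state $i$ and $\mu_k$ to batches of size $k$. If both sequences are non-increasing, then $\alpha_i=i\mu_i+\la_{i-1}-\la_i\ge0$, and \eqref{flat} holds with $\sigma=\inf_i\la_i+\mu_1$. If the arrival intensity is state-independent and the batches are bounded, Theorem~2 applies with no monotonicity of $\mu_k$.

\subsection{Batch arrivals and service}

If $\mu_k$ is non-increasing in $k$, then $\alpha_i=i\mu_i\ge0$. So \eqref{new2} holds with the constant $4$, even for unbounded batches.

For the standard models one can now decide weak ergodicity completely. Consider either a batch system of size $S$ with $\mu_1\ge\dots\ge\mu_S$, or a system of class II with arriving batches of size at most $S$ and $\mu_i=\min(i,S)\mu_1$. If $\int_0^\infty\mu_1=\infty$, then \eqref{flat} gives weak ergodicity. Otherwise the probability of any service after time $s$ is at most $\epsilon(s)=S\int_s^\infty\mu_1\to0$. Put $\mathcal K=\{k:\int_0^\infty\la_k=\infty\}$.

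Suppose that $\gcd\mathcal K=1$, and let $\xi$ be the number of customers arriving in $(s,t]$. A Poisson law with large mean is close in $l_1$ to its unit shift. So, as $t\to\infty$, the distance between the laws of $\xi$ and $\xi+k$ tends to zero for $k\in\mathcal K$, and hence for every integer $k$. Therefore $\lim_t\|\vp^*(t)-\vp^{**}(t)\|\le4\epsilon(s)$ for every $s$.

Suppose instead that some $G\ge2$ divides all elements of $\mathcal K$. For large $s$ the chain then keeps its residue modulo $G$ forever after $s$ with probability at least $3/4$. The solutions started at time $s$ from $0$ and $1$ stay at distance at least $1$.

\begin{corollary}
Each of the two systems just described is weakly ergodic if and only if $\int_0^\infty\mu_1(t)\,dt=\infty$, or $\mathcal K$ is non-empty with $\gcd\mathcal K=1$.
\end{corollary}

The four multiserver models of \cite[Section 4]{Z16} have single arrivals of intensity $\la$ or batch arrivals with $\la_k=\la/(Sk)$, and single services of intensity $\min(i,S)\mu$ or batch service with $\mu_k=\mu/k$, where $k\le S$. By Corollary~1, each of them is weakly ergodic if and only if $\int_0^\infty(\la(t)+\mu(t))\,dt=\infty$.

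\section{Examples}

\textbf{Example 1 (sharpness of Theorem 1 for $\alpha\le0$).}
Let $\alpha\le0$ and $\sigma\ge0$ be locally integrable, and put $g(u)=\exp\int_0^u\alpha$. Fix $t\le\infty$ with $v=\int_0^t\sigma g^2<\infty$, and let $n=\lceil32(1+\sqrt v)\rceil$. Consider the pure birth process with
\[
\la_i(u)=\sigma(u)+|\alpha(u)|\min(i,N(u)),\qquad N(u)=\frac{2n+\int_0^u\sigma g}{g(u)} .
\]
It is monotone and satisfies \eqref{as} with unit weights.

Omit the cap $N(u)$ for a moment and start from $x\le n$. Then $Z_u=g(u)X(u)-\int_0^u\sigma g$ is a martingale. Since $g'=-|\alpha|g$, its variance up to time $t$ is at most
\[
\int_0^t\sigma g^2+\int_0^t(-g'(u))\Big(x+\int_0^u\sigma g\Big)du\le n+2v .
\]
By Kolmogorov's inequality, $|Z_u-x|<n/2$ throughout with probability at least $3/4$. On this event the cap is not reached. So the solutions started from $0$ and $n$ stay at distance at least $1$ up to time $t$.

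The ratio of this distance to the initial $1T$-distance is at least $1/(33(1+\sqrt v))$, while Theorem~1 bounds it by $8/(1+\sqrt v)$. If $t=\infty$, the chain is not weakly ergodic. For instance, $\sigma=1$ and $\alpha(u)=-a/(1+u)$ with $a\ge0$ guarantee weak ergodicity exactly when $a\le1/2$.

\medskip\noindent
\textbf{Example 2 (the order in Theorem 2).}
Take any $\la_1,\mu_1$ and no other transitions, and put $\tau=\int_s^t(\la_1+\mu_1)$. The sum $\xi$ of the types in $(s,t]$ has variance $\tau$. As $x\to\infty$, the distance between the solutions started from $x$ and $x+1$ tends to the distance between the laws of $\xi$ and $\xi+1$. By Chebyshev's inequality this is at least
\[
2\max_z\PP(\xi=z)\ge\frac{3}{8(1+\sqrt\tau)} .
\]
So for every $\la_1,\mu_1$ the bound \eqref{new2} is optimal up to its constant.

\medskip\noindent
\textbf{Example 3 (larger batches cannot replace single jumps).}
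Let $S\ge2$ and $\la_1=\mu_1=0$. Divide time into stages $n=1,2,\dots$, using the sizes $k=2,\dots,S$ cyclically. In a stage of size $k$, only $\la_k=1$ acts for one unit of time, and then only $\mu_k=1$ acts. Make the second part so long that a path entering the stage at $0$ or $1$ leaves it in the same state with probability at least $1-2^{-n-2}$.

The solutions started from $0$ and $1$ stay at distance at least $1$, although $\int_0^\infty\la_k=\int_0^\infty\mu_k=\infty$ for all $2\le k\le S$. By Theorem~2, adding any $\la_1$ or $\mu_1$ with divergent integral restores weak ergodicity. For $S\ge3$ the example also shows that Corollary~1 needs its monotonicity assumption.

\section{Conclusion}

For queues with state-independent bounded batches, a divergent integral of the single-customer intensities is enough for weak ergodicity, at a rate that is uniform over all other intensities. Our bounds concern total variation only, and the weighted-norm estimates of \cite{Z16} are not changed. The constant $C_S$ produced by the proof is very large, and its true growth in $S$ remains open. We also leave open whether Theorem~2 extends to unbounded arrival batches, and whether Corollary~1 has an explicit analogue for non-monotone batch service.

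\end{document}
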